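# Sensor Delay Compensation with Fixed Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Smith predictor contains a copy of the sensor delay $\tau$, but none of its gains depends on $\tau$. It fails for most unstable plants, and the usual remedies use gains computed from $\tau$. We ask what can be stabilized if the gains stay fixed and only internal delay lines follow the delay. We consider stabilizable and detectable linear plants, and linear time-invariant compensators of retarded type whose delay lines and moving integrals have length $\tau$ or one of finitely many fixed multiples of $\tau$. We show: (1) One compensator can stabilize the plant for every constant $\tau\in[0,\bar\tau]$ if and only if $\bar\tau<m\,h(p)$ at each closed right half plane pole $p$. Here $h$ is explicit, with $h(p)=2/p$ for $p>0$, and $m$ is the least common denominator of the multiples, infinite if one is irrational. Plant zeros and pole multiplicities play no role; (2) Every such range is attained with the delay-free feedback and Kalman gains, and with the delay-free command response; (3) One compensator can serve for all $\tau\ge0$ if and only if every closed right half plane pole is at the origin; (4) With several sensors whose delays vary independently, each such pole must be observable from the sensors that satisfy the inequality in (1), and this suffices.

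## I. Introduction

Sensory feedback arrives late in animals and in networked machines, and the latency differs from one body or link to the next. A controller may have this latency available in two senses. It may know the number $\tau$ and compute its gains from it. Or it may only own a pathway of matching length, such as a copy of the motor command sent along a similar nerve, while its gains stay fixed.

The Smith predictor [1], which has been proposed as a model of the cerebellum [2], is of the second kind. Observer–predictors and modified Smith predictors [3], [4] are of the first, since they contain the matrix $e^{A\tau}$. Cao, Cowan, and Freudenberg [5] found both kinds in one estimation problem. They showed that the Kalman filter for a plant augmented with a Padé model of the delay decomposes, and from this they built a Smith-like architecture whose feedback and estimator gains ignore the delay. That architecture cannot stabilize an unstable plant, apart from a single integrator. Their unmodified estimator can, but its gain depends on $\tau$. This raises a question that, to our knowledge, has not been asked: *which unstable plants, over which ranges of delay, can be stabilized by any architecture whose gains ignore the delay?*

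Two lines of earlier work come closest. In the delay margin problem, the compensator contains no copy of the varying delay. Middleton and Miller [6] proved that a real pole $p>0$ then limits the delay to $2/p$, and that poles $\pm j\beta$ limit it to $2\pi/\beta$. Ju and Zhang [7], [8] sharpened the upper bounds for complex poles, and lower bounds follow from analytic interpolation [9], [10]. These bounds meet only in special cases, and they do not cover a compensator that changes with $\tau$. In the second line of work, chain observers and sequential predictors [11], [12] split the delay into equal parts and give sufficient conditions for stability. We give a necessary and sufficient condition that covers every retarded linear interconnection of such delay lines, equal or not.

We state the main results in Section II. Section III proves necessity by extending the all-pass substitution of [6] to the delay lines inside the compensator. Sections IV and V show that the resulting bound is attained for every plant. Section VI treats several sensors, Section VII compares our architecture with earlier ones, and Section VIII discusses limitations. Two technical proofs are in the appendices.

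### Notation

We write $\bar{\mathbb C}_+$ for the closed right half plane, and call an eigenvalue *unstable* if it lies there. The conjugate of $p$ is $p^*$. The ring of proper rational functions with complex coefficients and no poles in $\bar{\mathbb C}_+$ is $\mathcal R$, and $\mathcal R_0$ is its set of strictly proper members.

## II. Compensators with Fixed Gains

Consider the real linear system

$$\dot x=Ax+Bu,\qquad y=Cx,\qquad w(t)=y(t-\tau),\qquad x\in\mathbb R^n,\tag{1}$$

with any number of inputs and outputs. Assume that $(A,B)$ is stabilizable and $(A,C)$ is detectable. The delay $\tau$ is constant, and only $w$ is measured.

Fix a finite set $\Theta\subset(0,\infty)$ that contains $1$. For each $\theta\in\Theta$, the compensator may use any number of delay lines and moving integrals of length $\theta\tau$, with transfer functions

$$z_\theta=e^{-s\theta\tau},\qquad v_\theta=\frac{1-e^{-s\theta\tau}}{s}.\tag{2}$$

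Thus $z_1$ is a copy of the sensor delay. We allow moving integrals because the Smith predictor needs one in order to handle an integrator without a hidden mode.

A *$\Theta$-compensator* is a system

$$\dot x_c=A_cx_c+B_cw,\qquad u=C_cx_c+D_cw,\tag{3}$$

whose matrix entries are real polynomials in the operators (2). *The dimension of $x_c$ and the coefficients of these polynomials do not depend on $\tau$.* The Smith-like architecture of [5], with the exact delay in place of its Padé model, is a $\{1\}$-compensator.

The closed loop is a retarded system with characteristic function

$$\chi=\det\begin{bmatrix}sI-A-z_1BD_cC&-BC_c\\-z_1B_cC&sI-A_c\end{bmatrix}.\tag{4}$$

It is exponentially stable if and only if $\chi$ has no zero in $\bar{\mathbb C}_+$ [13]. As a polynomial in $s$, $z_\theta$ and $v_\theta$, the function $\chi$ is monic in $s$. Hence any bound on the $z_\theta$ and $v_\theta$ confines its zeros in $\bar{\mathbb C}_+$ to a fixed disc.

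Two quantities govern the answer. The first is $m=m(\Theta)$, the least positive integer for which every $m\theta$ is an integer. We set $m=\infty$ if some $\theta$ is irrational.

The second belongs to a pole $p=\sigma+j\beta$. For $\sigma>0$ and $\beta\ge0$, the first order all-pass function

$$P_p(s)=\frac{1-s/p}{1+s/p^*}$$

vanishes at $p$ and satisfies $P_p(j\omega)=e^{-j\varphi_p(\omega)}$, where

$$\varphi_p(\omega)=2\arctan\frac{\omega-\beta}{\sigma}+2\arctan\frac{\beta}{\sigma}.$$

Let $h(p)$ be its largest phase delay,

$$h(p)=\sup_{\omega>0}\frac{\varphi_p(\omega)}{\omega}.\tag{5}$$

Extend $h$ to $\bar{\mathbb C}_+$ by $h(j\beta)=2\pi/\beta$ for $\beta>0$, $h(0)=\infty$, and $h(p^*)=h(p)$. For real $p>0$ we have $h(p)=2/p$, and $P_p$ is the first order Padé approximation to a delay of that length.

**Theorem II.1.** *Let $0<\bar\tau<\infty$. There is a $\Theta$-compensator that stabilizes (1) for every $\tau\in[0,\bar\tau]$ if and only if*

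$$\bar\tau<m(\Theta)\,h(p)\quad\text{for every unstable eigenvalue $p$ of $A$.}\tag{6}$$

*When (6) holds, the compensator needs no moving integrals, and it can be built around any gains $K$ and $L$ for which $A-BK$ and $A-LC$ are Hurwitz.*

**Theorem II.2.** *For any $\Theta$, there is a $\Theta$-compensator that stabilizes (1) for every $\tau\ge0$ if and only if $A$ has no unstable eigenvalue other than $0$. In that case the closed loop spectrum can be made finite and independent of $\tau$.*

## III. Each Unstable Pole Limits the Range of Delays

At any one frequency, the compensator cannot tell a delay from an all-pass filter with the same phase. If that filter has a zero at a plant pole, stabilization is impossible. This is the idea of [6], where it is applied to the sensor delay. We apply it to all the delay lines at once.

**Proposition III.1.** *If a $\Theta$-compensator stabilizes (1) for every $\tau\in[0,\bar\tau]$, then (6) holds.*

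*Proof.* Suppose that $\bar\tau\ge mh(p)$ for an unstable eigenvalue $p=\sigma+j\beta$. Then $m<\infty$ and $p\ne0$. Since $A$ is real, we may take $\beta\ge0$.

First let $\sigma>0$. For $0\le t\le1$, obtain $\chi_t(s)$ from (4) by substituting

$$z_\theta=P_p(ts)^{m\theta},\qquad v_\theta=\frac{1-P_p(ts)^{m\theta}}{s}.\tag{7}$$

The exponents are integers, $|P_p|\le1$ on $\bar{\mathbb C}_+$, and $(1-P_p(s))/s\in\mathcal R_0$. Hence the functions (7) are analytic in $s$, continuous in $(s,t)$, and uniformly bounded on $\bar{\mathbb C}_+\times[0,1]$. The zeros of the $\chi_t$ in $\bar{\mathbb C}_+$ therefore lie in a fixed disc.

At $s=j\omega$, the values (7) equal the values (2) for the delay

$$\tau=m\,\varphi_p(t\omega)/\omega,$$

read as $mt\varphi_p'(0)$ when $\omega=0$. The derivative $\varphi_p'(\omega)=2\sigma/(\sigma^2+(\omega-\beta)^2)$ is positive, and $\varphi_p'(-\omega)\le\varphi_p'(\omega)$ for $\omega\ge0$. So this delay lies in $[0,mh(p)]\subset[0,\bar\tau]$ for either sign of $\omega$. It follows that no $\chi_t$ vanishes on the imaginary axis, and the number of zeros of $\chi_t$ in $\bar{\mathbb C}_+$ does not depend on $t$.

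This number is zero at $t=0$, which is the loop with $\tau=0$. But at $t=1$ and $s=p$ we have $z_1=0$, so the matrix in (4) is block triangular with the singular block $pI-A$. Thus $\chi_1(p)=0$, a contradiction.

Now let $p=j\beta$ with $\beta>0$. By continuity and compactness, the same compensator stabilizes the plant with $A+\epsilon I$ in place of $A$, for all $\tau\in[0,\bar\tau]$, when $\epsilon>0$ is small. The function $\varphi_{p+\epsilon}$ is less than $2\pi$, is convex on $[0,\beta]$, and vanishes at $0$. Hence $h(p+\epsilon)\le2\pi/\beta=h(p)$, and the first case gives a contradiction. ∎

## IV. Prediction of a Single Mode

The converse rests on one scalar function for each unstable pole.

**Proposition IV.1.** *Let $p\in\bar{\mathbb C}_+$ and $\bar\tau<m(\Theta)h(p)$. There are $\gamma\in\mathcal R_0$ with $\gamma(p)=1$, and a polynomial $\rho$ in the $z_\theta$ with coefficients in $\mathcal R_0$, such that*

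$$g_p=\gamma+z_1\rho\quad\text{satisfies}\quad\sup_{s\in\bar{\mathbb C}_+,\ 0\le\tau\le\bar\tau}|g_p|<1.\tag{8}$$

The first step, proved in Appendix A, treats a single delay line of length $\eta$. For a polynomial $f(s,z)$ in $z$ with coefficients in $\mathcal R$, write

$$\|f\|=\sup\{|f(s,e^{-s\eta})| : s\in\bar{\mathbb C}_+,\ 0\le\eta\le\bar\eta\}.$$

**Lemma IV.2.** *Let $p\in\bar{\mathbb C}_+$ and $0<\bar\eta<h(p)$. There is a polynomial $g(s,z)$ in $z$ with coefficients in $\mathcal R_0$ such that $g(p,0)=1$ and $\|g\|<1$.*

*Proof of Proposition IV.1.* We treat finite and infinite $m$ separately.

(i) Let $m<\infty$. Apply Lemma IV.2 with $\eta=\tau/m$ and $\bar\eta=\bar\tau/m$, so that $z_\theta=z^{m\theta}$. The compensator may have no line as short as $\eta$, so we must remove the low powers of $z$ from $g$.

The integers $m\theta$ include $m$ and have greatest common divisor one, by minimality of $m$. Hence there is $M\ge1$ such that every $z^k$ with $k\ge M$ is $z_1$ times a product of the $z_\theta$. Put $g_0(s)=g(s,0)$, and for $N\ge M$ define

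$$G_N=\sum_{k=0}^{M-1}\binom Nk g^{N-k}(g_0-g)^k .$$

These are the first $M$ terms in the binomial expansion of $g_0^N=(g+(g_0-g))^N$. The other terms are divisible by $z^M$, because $z$ divides $g_0-g$. Thus $G_N=\gamma+z_1\rho$, with $\gamma=g_0^N$ and with $\rho$ of the required form. Moreover,

$$\|G_N\|\le\sum_{k=0}^{M-1}N^k\|g\|^{N-k}\|g_0-g\|^k\longrightarrow0\quad\text{as }N\to\infty.$$

Take $g_p=G_N$ with $N$ large.

(ii) Let $\theta\in\Theta$ be irrational. For an integer $\ell\ge1$, the $k=\ell^2$ numbers $1+a+b\theta$, with integers $0\le a,b<\ell$, are distinct and at most $(1+\theta)\ell$. Call them $\lambda_1,\dots,\lambda_k$. Each $e^{-s\lambda_i\tau}$ is a monomial in $z_1$ and $z_\theta$ that is divisible by $z_1$.

Interpolate $f(\lambda)=e^{-s\lambda\tau}$ at these nodes by a polynomial of degree less than $k$, and extrapolate to $\lambda=0$. The error is

$$Q=1-\sum_{i=1}^kc_ie^{-s\lambda_i\tau},\qquad c_i=\prod_{l\ne i}\frac{\lambda_l}{\lambda_l-\lambda_i},$$

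and the weights $c_i$ do not depend on $\tau$. This error equals $\prod_i(-\lambda_i)$ times the divided difference $f[0,\lambda_1,\dots,\lambda_k]$. By the Hermite–Genocchi formula [14], the divided difference has modulus at most $\sup_{\lambda\ge0}|f^{(k)}|/k!\le|s\tau|^k/k!$ for $s\in\bar{\mathbb C}_+$. Using $k!\ge(k/e)^k$ yields

$$|Q|\le\left(\frac{e(1+\theta)\bar\tau|s|}{\ell}\right)^k.$$

Set $\gamma=\big((1+p)/(1+s)\big)^{k+1}$ and $g_p=\gamma Q$. Then

$$|g_p|\le|1+p|\left(\frac{e(1+\theta)\bar\tau|1+p|}{\ell}\right)^k,$$

which is less than one for large $\ell$. ∎

Conjugating all coefficients turns a valid $g_p$ into a valid $g_{p^*}$. We always choose the two in this way. For real $p$ we average $g_p$ with its conjugate, so that it has real coefficients.

## V. An Architecture That Attains the Limit

The architecture has three parts: an estimator for the delayed state, a predictor, and state estimate feedback with command input $r$:

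$$\begin{aligned}\dot\xi&=A\xi+Bu(t-\tau)+L(w-C\xi),\\ \Phi\,\hat x&=XBu+Y\xi,\\ u&=-K\hat x+Hr.\end{aligned}\tag{9}$$

Here $\Phi$ and $Y$ are scalar filters and $X$ is an $n\times n$ filter.

**Lemma V.1.** *Let $\Phi-1$, $Y$ and the entries of $X$ be polynomials in the operators (2), with real coefficient functions in $\mathcal R_0$. Suppose that, for all $s$ and $\tau$,*

$$\Phi I=X(sI-A)+z_1YI.\tag{10}$$

*Let $a(s)$ be a real monic Hurwitz common denominator of the coefficients. Then (9) is realized by a $\Theta$-compensator with*

$$\chi=\det(sI-A+BK)\,\det(sI-A+LC)\,(a\Phi)^n.\tag{11}$$

*The transfer function from $r$ to $y$ is $C(sI-A+BK)^{-1}BH$.*

*Proof.* Multiply the second equation of (9) by $a$. Then $a\Phi$ is monic in $s$, and $aX$ and $aY$ have lower degree. Realize each row in observer canonical form, with entries that are polynomials in (2). This makes $\hat x$ part of the state and puts (9) in the form (3). Eliminating the remaining predictor states gives

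$$\chi=\det\begin{bmatrix}sI-A&0&BK\\-z_1LC&sI-A+LC&z_1BK\\0&-aYI&a\Phi I+aXBK\end{bmatrix}.$$

Add column 3 and $z_1$ times column 2 to column 1. By (10), the blocks of column 1 become $I$, $z_1I$ and $aX$, each multiplied on the right by $sI-A+BK$. Now subtract $z_1$ times row 1 from row 2, and $aX$ times row 1 from row 3. These two rows become

$$\begin{bmatrix}0&sI-A+LC&0\end{bmatrix},\qquad\begin{bmatrix}0&-aYI&a\Phi I\end{bmatrix},$$

and (11) follows.

Finally, the error $\tilde\xi(t)=x(t-\tau)-\xi(t)$ satisfies $\dot{\tilde\xi}=(A-LC)\tilde\xi$, and (10) gives $\Phi(x-\hat x)=Y\tilde\xi$. Neither equation involves $r$, so $\hat x=x$ in the response to $r$. ∎

*Proof of Theorem II.1.* Necessity is Proposition III.1. Assume (6). For each unstable eigenvalue $p$, with algebraic multiplicity $n_p$, take $g_p=\gamma_p+z_1\rho_p$ from Proposition IV.1. Define

$$\Phi=\prod_p(1-g_p)^{n_p},\qquad c=\prod_p(1-\gamma_p)^{n_p}.$$

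Both have real coefficients, and expanding the product gives $\Phi=c+z_1Y$, where $Y$ has real coefficient functions in $\mathcal R_0$. Since $c$ vanishes to order at least $n_p$ at each $p$, the matrix $X=c\,(sI-A)^{-1}$ has entries in $\mathcal R_0$. Hence (10) holds.

By (8), $\Phi$ has no zero in $\bar{\mathbb C}_+$ for any $\tau\in[0,\bar\tau]$. Stability follows from (11). ∎

*Proof of Theorem II.2.* Necessity is proved in Appendix B. Suppose that $0$ is the only possible unstable eigenvalue, and let $\mu\ge0$ be its multiplicity. Put

$$b=1-\frac{z_1}{s+1}=\frac{s(1+v_1)}{s+1},$$

and choose

$$\Phi=1,\qquad X=(1+v_1)^\mu\Big(\frac{s}{s+1}\Big)^{\mu}(sI-A)^{-1},\qquad Y=\frac1{s+1}\sum_{k=0}^{\mu-1}b^k.$$

The coefficients lie in $\mathcal R_0$. Also $X(sI-A)=b^\mu I$ and $z_1Y=1-b^\mu$, so (10) holds. With $K$ and $L$ stabilizing, (11) is a Hurwitz polynomial that does not depend on $\tau$. ∎

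## VI. Several Sensors with Independent Delays

Now let the measurements be $w_i(t)=C_ix(t-\tau_i)$, $i=1,\dots,q$. Each sensor has its own finite set $\Theta_i\ni1$, and the entries in (3) may involve the operators (2) of length $\theta\tau_i$, for every $i$ and every $\theta\in\Theta_i$. Write $\zeta_i=e^{-s\tau_i}$. In (4), the matrix $z_1C$ is replaced by the stack of the $\zeta_iC_i$.

Given finite $\bar\tau_i>0$, call

$$I(p)=\{i:\bar\tau_i<m(\Theta_i)h(p)\}$$

the set of sensors that are *fast for $p$*. Let $C_{I(p)}$ be the stack of their output matrices.

**Theorem VI.1.** *Let $(A,B)$ be stabilizable. One such compensator can stabilize the plant for all $(\tau_1,\dots,\tau_q)\in\prod_i[0,\bar\tau_i]$ if and only if*

$$\operatorname{rank}\begin{bmatrix}pI-A\\C_{I(p)}\end{bmatrix}=n\quad\text{for every unstable eigenvalue $p$ of $A$.}\tag{12}$$

*Proof.* Suppose that $Ax_0=px_0$ and $C_{I(p)}x_0=0$ with $x_0\neq0$. If every sensor is fast for $p$, the plant is not detectable. Otherwise repeat the proof of Proposition III.1, with $\tau_i=0$ for $i\in I(p)$ and with the substitution (7), using $m(\Theta_i)$, for each other sensor. On the imaginary axis the substituted values again come from admissible delays. At $t=1$ and $s=p$, every $\zeta_iC_ix_0$ vanishes, so $(x_0,0)$ is a null vector of the matrix in (4). The shift to $A+\epsilon I$, used when $p$ is imaginary, preserves $x_0$. Hence (12) is necessary.

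Now assume (12). For each unstable $p$ and each $i\in I(p)$, take $g_{p,i}$ from Proposition IV.1, using the delay lines of sensor $i$. Then

$$\Phi=\prod_p\prod_{i\in I(p)}(1-g_{p,i})^{n_p}$$

has real coefficients and has no zero in $\bar{\mathbb C}_+$ for any admissible delays.

Let $\mathcal S$ be the ring of polynomials over $\mathcal R$ in the delay symbols, regarded as indeterminates. Let $\mathcal J$ be the ideal of those $f\in\mathcal S$ for which

$$fI=X(sI-A)+\sum_i\zeta_iY_iC_i\tag{13}$$

has a solution in matrices $X,Y_i$ over $\mathcal S$. We claim that $\Phi\in\mathcal J$.

First, $d=\prod_p\big((s-p)/(s+1)\big)^{n_p}$ lies in $\mathcal J$, because $d\,(sI-A)^{-1}$ has entries in $\mathcal R$. Next, by (12) there is a matrix $L_p$ such that $p$ is not an eigenvalue of $A_p=A-L_pC_{I(p)}$. Put $\delta_p=\det(sI-A_p)/(s+1)^n$ and $Z_p=\prod_{i\in I(p)}\zeta_i$. Multiplying the identity

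$$\delta_pI=\frac{\operatorname{adj}(sI-A_p)}{(s+1)^n}\,\big(sI-A+L_pC_{I(p)}\big)$$

by $Z_p$ shows that $Z_p\delta_p\in\mathcal J$.

By the Chinese remainder theorem, $\mathcal S/(d)$ is the product over $p$ of the quotients of $\mathcal S$ by $\big((s-p)/(s+1)\big)^{n_p}$. In the factor for $p$, the element $\delta_p$ is a unit. In the same factor, (8) shows that $(1-g_{p,i})^{n_p}$ is a multiple of $\zeta_i$, so $\Phi$ is a multiple of $Z_p$. This proves the claim.

Take a solution of (13) with $f=\Phi$. Replace each $Y_i$ by $(1-d)Y_i$ and absorb the difference into $X$, which is possible because $d\in\mathcal J$ with all $Y_i=0$. The $Y_i$ are now strictly proper, and by (13) so is $X$. Averaging with the conjugate solution makes the coefficients real.

Choose $K$ with $A-BK$ Hurwitz, and realize

$$\Phi\hat x=XBu+\sum_iY_iw_i,\qquad u=-K\hat x$$

as in Lemma V.1. The characteristic function is

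$$\det\begin{bmatrix}sI-A&BK\\-a\sum_i\zeta_iY_iC_i&a\Phi I+aXBK\end{bmatrix}=\det(sI-A+BK)\,(a\Phi)^n.$$

To see this, add column 2 to column 1 and then subtract $aX$ times row 1 from row 2. The loop is therefore stable for all admissible delays. ∎

## VII. Relation to the Smith Predictor and the Delay Margin

The architecture (9) compares with the Smith predictor, and with the Smith-like architecture of [5], as follows.

(a) Like them, it uses gains designed without the delay, and its command response is that of the delay-free design. The predictor filters depend on $\bar\tau$ but not on $\tau$.

(b) The gain $L$ may be the delay-free Kalman gain. The output error $w-C\xi$ then responds to plant disturbances and sensor noise through the tradeoff filter $(I+C(sI-A)^{-1}L)^{-1}$ of [5], with no Padé error term.

(c) Unlike them, it stabilizes unstable plants, and it does so on every range $[0,\bar\tau]$ on which any $\Theta$-compensator can.

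(d) Their exception for a single integrator extends to any number of integrators. By Theorem II.2, it extends to no other unstable pole if all delays are to be covered.

Suppose next that the unstable poles are real, and that the largest is $p>0$. Theorem II.1 gives the following ranges.

| Internal delay lines | $m$ | Attainable ranges $[0,\bar\tau]$ |
|---|---|---|
| $\tau$ | 1 | $\bar\tau<2/p$ |
| $\tau,\ 2\tau$ | 1 | $\bar\tau<2/p$ |
| $\tau,\ \tau/2$ | 2 | $\bar\tau<4/p$ |
| $\tau,\ 1.1\,\tau$ | 10 | $\bar\tau<20/p$ |
| $\tau,\ \sqrt2\,\tau$ | $\infty$ | every finite $\bar\tau$ |

For a scalar minimum phase plant with one real unstable pole, such as an inverted pendulum with its angle measured, the limit $2/p$ is already approached without any internal delay line [6]. A perfect copy of the delay then adds nothing to the range.

The copy does remove the effect of zeros and of interaction between poles. For example, a real zero $s_0>p$ lowers the classical margin to at most $2/p-2/s_0$ [6]. This tends to zero as $s_0\to p$, while the limit with a copy of the delay stays at $2/p$.

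For chain predictors with lines of length $\tau/m$, condition (6) gives the least $m$ for which any retarded linear interconnection with fixed gains covers $[0,\bar\tau]$. The last two rows of the table show that short lines are not needed. Lines longer than the sensor delay do equally well, since only the common denominator matters.

## VIII. Discussion

An internal copy of the delay is not a substitute for knowing its value. With such a copy alone, each unstable mode imposes the limit $h(p)$. If a linear model with fixed gains is to explain balance over all delays from zero to beyond $2/p$, it needs something more, such as a second pathway whose latency is a fixed noninteger multiple of the first. With several senses, each unstable mode needs only its own set of sufficiently fast sensors.

The dependence on $m$ does not require perfectly tuned ratios. By continuity and compactness, a compensator that works on $[0,\bar\tau]$ still works there after sufficiently small changes in the ratios $\theta$. This agrees with (6), since all numbers close enough to a given ratio have a denominator at least as large. The tolerance may, however, be very small.

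Our results concern stability only. The filters of Section IV may have high order and large gains, and we give no bound on their noise amplification. We have also restricted attention to constant delays, to ranges that begin at zero, and to time-invariant compensators of retarded type. Time invariance matters, since periodic compensators can achieve arbitrarily large delay margins [15]. The exact condition for a range $[\tau_1,\tau_2]$ with $\tau_1>0$ is not determined here.

## Appendix A: Proof of Lemma IV.2

By conjugation we may assume that $p=\sigma+j\beta$ with $\beta\ge0$.

**Poles on the imaginary axis.** Let $\sigma=0$. Since $\beta\bar\eta<2\pi$, the set $\{e^{-j\beta\eta}:0\le\eta\le\bar\eta\}$ is a point or a proper arc of the unit circle. Its complement is connected, so by Runge's theorem $1/z$ is a uniform limit of polynomials on it. Hence there is a polynomial $f$ with $f(0)=1$ and $|f|<1/2$ on this set.

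Choose $r_0>0$ such that $|f(e^{-s\eta})|\le3/4$ whenever $|s-p|\le r_0$ and $0\le\eta\le\bar\eta$. The function $\epsilon/(s-p+\epsilon)$ has modulus at most $1$ on $\bar{\mathbb C}_+$, and at most $\epsilon/r_0$ where also $|s-p|\ge r_0$. So $g=\epsilon f(z)/(s-p+\epsilon)$ works for small $\epsilon>0$.

**Poles in the open right half plane.** Let $\sigma>0$. We first find a stable loop, and then approximate the inverse of its characteristic function.

*Step 1.* By (5), there are $\omega_0>0$ and $0<\alpha<\pi/2$ with $\varphi_p(\omega_0)-\omega_0\bar\eta>3\alpha$. Define

$$\kappa(s)=\frac{e^{-2j\alpha}}{\cos\alpha+(2s/\omega_0-j)\sin\alpha}\in\mathcal R_0,\qquad\phi(s,z)=P_p(s)-\kappa(s)z.$$

Note that $\phi(p,0)=0$. Fix $\eta\in[0,\bar\eta]$, and consider the Nyquist curve

$$\Lambda(\omega)=\kappa(j\omega)e^{-j\omega\eta}/P_p(j\omega).$$

Its modulus exceeds one for $0<\omega<\omega_0$, equals one at the two endpoints, and is less than one elsewhere. On $[0,\omega_0]$, a continuous argument of $\Lambda$ runs from $-\alpha$ to $\varphi_p(\omega_0)-\omega_0\eta-3\alpha$, which lies in $(0,2\pi)$. Hence $\Lambda$ avoids the point $1$ and makes one net counterclockwise crossing of the ray $(1,\infty)$.

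As $\omega$ runs over the real line, $1-\Lambda$ therefore winds once counterclockwise about the origin, while $P_p(j\omega)$ winds once clockwise. Their product $\phi(j\omega,e^{-j\omega\eta})$ has winding number zero. Also $\phi(s,e^{-s\eta})\to P_p(\infty)\ne0$ as $|s|\to\infty$ in $\bar{\mathbb C}_+$, uniformly in $\eta$. By the argument principle and compactness, there is $\delta>0$ with

$$|\phi(s,e^{-s\eta})|\ge\delta\qquad\text{for }s\in\bar{\mathbb C}_+,\ 0\le\eta\le\bar\eta.\tag{14}$$

*Step 2.* Regard the polynomials in $z$ over $\mathcal R$ as bounded functions of $(s,\eta)$, and let $\mathcal A$ be their closure in the norm $\|\cdot\|$. This is a Banach algebra. We show that $\phi$ is invertible in $\mathcal A$ by a standard continuation argument.

For $0<t\le1$ put $\phi_t(s,z)=\phi(s/t,z)$. The map $t\mapsto\phi_t$ is continuous in norm. With $s'=s/t$ we have $\phi_t(s,e^{-s\eta})=\phi(s',e^{-s't\eta})$, so $|\phi_t|\ge\delta$ by (14).

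By (14) with $\eta=0$, the function $\phi(s/t,1)$ has an inverse in $\mathcal R$ of norm at most $1/\delta$. Its distance from $\phi_t$ is

$$\sup_{s',\eta}\big|\kappa(s')(1-e^{-s't\eta})\big|\le t\bar\eta\sup_{s'\in\bar{\mathbb C}_+}|s'\kappa(s')|,$$

which is less than $\delta$ for small $t$. By the Neumann series, $\phi_t$ is invertible in $\mathcal A$ for such $t$.

Whenever $\phi_t$ is invertible, its inverse is the pointwise reciprocal and has norm at most $1/\delta$. Every element at distance less than $\delta$ from $\phi_t$ is then invertible as well. Finitely many such steps reach $t=1$.

*Step 3.* There is therefore a polynomial $\psi$ in $z$ over $\mathcal R$ with $\|1-\psi\phi\|<1$. For $k>0$ put

$$g=\frac{k+p}{k+s}\,(1-\psi\phi).$$

Its coefficients lie in $\mathcal R_0$, and $g(p,0)=1$. Finally, $\|g\|\le\|1-\psi\phi\|\,|k+p|/k<1$ for large $k$. ∎

## Appendix B: Necessity in Theorem II.2

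Suppose that a $\Theta$-compensator is stabilizing for every $\tau\ge0$, and that $p\ne0$ is an unstable eigenvalue. Substituting (2) into (4) gives a finite sum

$$\chi=\sum_{\lambda\ge0}c_\lambda(s)e^{-s\lambda\tau}$$

over distinct $\lambda$, with rational $c_\lambda$ whose only possible finite pole is $s=0$. The coefficient $c_0$ is obtained by setting $z_\theta=0$ and $v_\theta=1/s$. It is not identically zero, and it has the factor $\det(sI-A)$, so $c_0(p)=0$.

If $\operatorname{Re}p>0$, then $\chi\to c_0$ uniformly near $p$ as $\tau\to\infty$. By Hurwitz's theorem the loop is unstable for large $\tau$, a contradiction.

Let $p=j\omega_0$, and put

$$E_\omega(\zeta)=\sum_\lambda c_\lambda(j\omega)e^{-\lambda\zeta}.$$

Stability at $\tau=0$ implies that some $c_\lambda(p)$ is nonzero. Let $\lambda_1>0$ be the least such index. Say that a term *dominates* if its modulus exceeds the sum of the moduli of the others. We make three choices in turn:

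1. Choose $x_1>0$ so that the $\lambda_1$ term of $E_{\omega_0}$ dominates on $\operatorname{Re}\zeta=x_1$.
2. Choose $\omega\neq0$ near $\omega_0$ so that the same holds for $E_\omega$, and $c_0(j\omega)\ne0$.
3. Choose $x_2>x_1$ so that the constant term of $E_\omega$ dominates on $\operatorname{Re}\zeta=x_2$.

We claim that $E_\omega$ has a zero between these two lines. If not, its argument has zero net change around the rectangle $[x_1,x_2]\times[0,T]$. The left side contributes $\lambda_1T+O(1)$, and the right side contributes $O(1)$. On a horizontal side, $\operatorname{Re}E_\omega$ is a real exponential sum, which either vanishes identically or has fewer zeros than terms. So the horizontal sides also contribute $O(1)$. This is impossible for large $T$, which proves the claim.

By Dirichlet's approximation theorem, there are $\tau_k\to\infty$ with $e^{-j\omega\lambda\tau_k}\to1$ for every $\lambda$ in the sum. For these delays, $\chi(j\omega+\zeta/\tau_k)\to E_\omega(\zeta)$ locally uniformly in $\zeta$. By Hurwitz's theorem, $\chi$ has a zero with positive real part for large $k$, a contradiction. ∎
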